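\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}

\def\cA{\mathcal{A}}
\def\cE{\mathcal{E}}
\def\cF{\mathcal{F}}
\def\cG{\mathcal{G}}
\def\cH{\mathcal{H}}
\def\cJ{\mathcal{J}}
\def\cN{\mathcal{N}}
\def\cR{\mathcal{R}}
\def\cS{\mathcal{S}}
\def\cX{\mathcal{X}}
\def\cZ{\mathcal{Z}}
\def\Rbb{\mathbb{R}}
\def\Ebb{\mathbb{E}}
\def\Pbb{\mathbb{P}}
\def\Qbb{\mathbb{Q}}
\def\Lip{\operatorname{Lip}}
\def\sign{\operatorname{sign}}

\title{A Short Proof of the Error Bounds for Wasserstein\\ Distributionally Robust Nonparametric Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
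Liu, Jiao, Wang and Huang bounded the excess local worst-case risk of a norm-constrained neural network trained against a Wasserstein ball of order $k$, with separate theorems for $k=1$ and $k>1$. This paper derives both theorems from one inequality, which has a short and self-contained proof. The statistical part samples a worst-case coupling and applies an exponential moment bound on a finite net. It needs no expansion of the robust risk, no covering of gradients and no local Rademacher theory. The approximation part selects a few ridge directions by Carath\'eodory's theorem and places random knots on each, in place of spherical harmonics and discrepancy theory. For $k>1$ the resulting bound is sharper than the original one, does not depend on the depth of the network, and does not require a differentiable loss.
\end{abstract}

\noindent{\bf MSC:} Primary 62G05, 62G08; secondary 68T07.\\
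{\bf Keywords:} distributionally robust optimization, coupling, ridge functions, nonparametric regression.

\section{Introduction}
Let $Z=(X,Y)$ have law $\Pbb$ and follow the regression model
\[
Y=f_0(X)+\varepsilon,\qquad X\in\cX=[0,1]^d,
\]
where $f_0$ belongs to a H\"older class $\cH^\alpha$. Given a loss $\ell$ and a radius $\delta>0$, Wasserstein distributionally robust optimization (WDRO) judges a function $f$ by its local worst-case risk
\begin{equation}\label{eq_risk}
\cR_{\Pbb,k}(f;\delta)=\sup_{\Qbb:\,W_k(\Qbb,\Pbb)\le\delta}\Ebb_{\Qbb}[\ell(Y-f(X))].
\end{equation}
Liu, Jiao, Wang and Huang \cite{LJWH} minimize the empirical version of \eqref{eq_risk} over a class $\cF_n$ of feedforward neural networks (FNNs) of size at most $\cS$ and norm at most $K$. Their main results, Theorems~4.1 and~4.3 of \cite{LJWH}, bound the expectation of
\[
\cE_{\Pbb,k}(f;\delta)=\cR_{\Pbb,k}(f;\delta)-\inf_{h\in\cH^\alpha\cup\cF_n}\cR_{\Pbb,k}(h;\delta)
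\]
at the minimizer, for $k=1$ and $k>1$ respectively.

The original proof has three substantial parts. For $k>1$, the robust risk is expanded in $\delta$, and the resulting gradient penalty is controlled by Hessian bounds, a cover of the gradients and chaining. The natural risk is handled by local Rademacher complexities, Talagrand's inequality and peeling. The approximation error is bounded through harmonic analysis on the sphere and a theorem of Siegel \cite{Siegel} that rests on geometric discrepancy theory. We replace each part with an elementary argument.

\begin{itemize}
\item[(1)] We attach to each observation a destination drawn from a nearly worst-case coupling for $\Pbb$. Deciding how much mass to move is then a linear program with one budget constraint, and its dual objective is a sample mean. This compares the empirical and population costs of robustness for all $k$ at once (Lemma~\ref{lem_premium}).

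\item[(2)] One maximal inequality for finitely many sample means (Lemma~\ref{lem_max}) controls both this comparison and the natural risk. It is applied on a single net in the supremum norm.

\item[(3)] We approximate $f_0$ by a sum of $O(R^{d-1})$ ridge functions and discretize their profiles independently, with $O(R^d)$ knots in total. At any point only one knot interval per direction contributes an error, so a variance computation gives the required rate (Theorem~\ref{thm_app}).
\end{itemize}

The outcome is Theorem~\ref{thm_main}, which implies both theorems of \cite{LJWH}. No lemma of \cite{LJWH} and no approximation theorem for neural networks is assumed.

\subsection{Related works}
The model, the estimator and Assumption~\ref{ass} are those of \cite{LJWH}, which contains the only proof of these bounds that we know. Its expansion in $\delta$ builds on \cite{Bartl,GCK}. Bounding the dual form of a robust risk uniformly in the multiplier is an idea of Lee and Raginsky \cite{LR}; for further generalization bounds see \cite{AnGao,AIM,LeMalick}. Perturbations that split an atom appear in \cite{GK}, and Chu \cite{Chu} gives deterministic bounds on the robust risk without differentiability. The particular feature of Lemma~\ref{lem_premium} is that the coupling is fixed before the dual is taken, so the dual variables inherit a moment bound from the transport budget. Obtaining fast rates from exponential moments on a finite class is classical; see \cite{Barron,MW,BGS}.

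On the approximation side, \cite{LJWH} follows \cite{Bach,YZ,Siegel}. Our construction borrows from several other sources. The layout of $R^{d-1}$ directions with about $R$ knots each goes back to Petrushev \cite{Petrushev}, who worked in $L^2$ of Lebesgue measure. The Plancherel estimate for the profiles, and their Taylor representation, are from Mao, Siegel and Xu \cite{MSX}, who then invoke \cite{Siegel}. Interpolating locally and sampling the remainder is the method of Siegel and Xu \cite{SX}, which refines the stratified sampling of \cite{Makovoz,KB}. Related recent constructions are in \cite{HT,Wang}. Positive cubature by convexity is due to Tchakaloff \cite{Tchakaloff}. We combine these ideas by making the cubature preserve the total norm of the profiles. After that step only intervals have to be partitioned, and the law of $X$ can be arbitrary.

\medskip
\noindent{\bf Notation.}
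For $f$ on $\cX$, $\|f\|_\infty$ is its supremum norm, $\|f\|_{\Lip}$ is its Lipschitz constant for the maximum norm, and $\|f\|_2^2=\Ebb_\Pbb[f(X)^2]$. We write $a_+=\max\{a,0\}$. The relations $a\lesssim b$ and $a=O(b)$ mean $|a|\le Cb$, and $a\asymp b$ means $a\lesssim b\lesssim a$. Constants may depend on the quantities $d,m,\alpha,\lambda,c_2,c_3$ introduced below and on the constants in hypotheses written with $\asymp$ or $\lesssim$, but on nothing else. Throughout, $n\ge2$, $1\le k<\infty$ and
\[
p=\min\{k,2\}.
\]

Section~\ref{sec_risk} treats the robust risk and Section~\ref{sec_est} the network class. Section~\ref{sec_main} states the main theorem and deduces the bounds of \cite{LJWH} from it. Section~\ref{sec_dis} discusses its scope, and the appendices contain the proofs.

\section{The local worst-case risk}\label{sec_risk}
Wasserstein distances are taken on $\cZ=\cX\times\Rbb$ with the maximum norm, and $\Pbb$ has a finite $k$-th moment. Thus perturbed covariates stay in $\cX$, the set on which \cite{LJWH} defines and bounds its networks. Let $Z_1,\dots,Z_n$ be independent with law $\Pbb$, and let $\Pbb_n$ be their empirical distribution. The loss $\ell:\Rbb\to[0,\infty)$ is $\lambda$-Lipschitz for some $\lambda>0$. Put $\ell_f(x,y)=\ell(y-f(x))$, and let $\cR_\Qbb(f)=\Ebb_\Qbb[\ell_f]$ be the natural risk.

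Call a pair $(Z,Z')$ an \emph{admissible coupling} for $\Qbb$ if $Z\sim\Qbb$ and $\Ebb\|Z'-Z\|_\infty^k\le\delta^k$. Since the infimum defining $W_k$ is attained, $\cR_{\Qbb,k}(f;\delta)$ is the supremum of $\Ebb[\ell_f(Z')]$ over these pairs. We call
\[
\Omega_\Qbb(f)=\cR_{\Qbb,k}(f;\delta)-\cR_\Qbb(f)
\]
the \emph{premium}. Two standard bounds follow directly from the definitions:
\begin{equation}\label{eq_basic}
0\le\Omega_\Qbb(f)\le\lambda\delta(1+\|f\|_{\Lip}),
\qquad
|\cR_{\Qbb,k}(f;\delta)-\cR_{\Qbb,k}(g;\delta)|\le\lambda\|f-g\|_\infty .
\end{equation}

\begin{lemma}\label{lem_premium}
(i) Every Lipschitz function $f$ satisfies $\Ebb[\cR_{\Pbb_n,k}(f;\delta)]\le\cR_{\Pbb,k}(f;\delta)$.

(ii) Let $\cG$ be a finite class of $K$-Lipschitz functions, and put $h=n^{-1}\log\{(n+1)|\cG|\}$. Then
\[
\Ebb\max_{f\in\cG}\{\Omega_\Pbb(f)-\Omega_{\Pbb_n}(f)\}\le 4\lambda\delta(1+K)\,h^{1-1/p}.
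\]
\end{lemma}

For $k=1$, part (ii) is already implied by \eqref{eq_basic}. For $k>1$ it gains the factor $h^{1-1/p}$, and this gain replaces the analysis of gradient penalties in \cite{LJWH}.

\section{The estimator and its network class}\label{sec_est}
Let $\alpha>0$ and $r=\lceil\alpha\rceil-1$. The class $\cH^\alpha$ consists of the functions on $\Rbb^d$ whose partial derivatives of order at most $r$ are bounded by $1$, and whose derivatives of order $r$ are $(\alpha-r)$-H\"older with constant $1$ for the maximum norm.

Fix an integer $m\ge1$ and let $\sigma_m(t)=t_+^m$ act componentwise. An FNN of depth $L\ge1$ is a function $g=A_L\phi_L$ on $\cX$, where
\[
\phi_0(x)=x,\qquad \phi_{j+1}=\sigma_m(A_j\phi_j+b_j)\in\Rbb^{d_{j+1}}\quad(0\le j<L),
\]
$d_0=d$, and $A_L$ is a row vector. Its width is $\max_{1\le j\le L}d_j$, its size is $\sum_{j<L}d_{j+1}(d_j+1)$, and its norm is
\[
\kappa=m^L\|A_L\|_\infty\prod_{j<L}r_j^{\,m^{L-j}},\qquad r_j=\max\{\|(A_j,b_j)\|_\infty,1\}.
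\]
Here the norm of a matrix is its largest absolute row sum. Let $\cN\cN(W,L,\cS,K)$ contain the FNNs whose width, depth, size and norm are at most $W,L,\cS$ and $K$. Clipping their values to $[-M_n,M_n]$ gives the class $\cF_n$. The estimator $\widehat f$ is any measurable minimizer of $\cR_{\Pbb_n,k}(\cdot\,;\delta)$ over $\cF_n$.

\begin{lemma}\label{lem_net}
Every $f\in\cF_n$ is $K$-Lipschitz. If $K\ge1$ and $\cS\le n$, there is a set $\cG\subseteq\cF_n$ with $\log|\cG|\lesssim\cS\log(Kn)$ such that each $f\in\cF_n$ is within $1/n$ of a member of $\cG$ in the supremum norm.
\end{lemma}

To describe the approximation error, put
\[
s=\frac{d+2m+1}{2},\qquad \beta=\min\{\alpha,s\}.
\]
The architecture condition of \cite{LJWH} is that, for some $N\ge2$,
\begin{equation}\label{eq_arch}
W\ge N,\qquad \cS\ge N(d+1),\qquad K\ge C_0\max\{N^{(s-\alpha)/d},\sqrt{\log N}\}.
\end{equation}
Here $C_0=C_0(d,m,\alpha)\ge2$ is a sufficiently large constant, which \cite{LJWH} absorbs in the symbol $\gtrsim$.

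\begin{theorem}\label{thm_app}
Assume \eqref{eq_arch}. For every $f_0\in\cH^\alpha$ and every law of $X$ on $\cX$, some $g\in\cN\cN(W,L,\cS,K)$ satisfies
\[
\|g-f_0\|_2^2\lesssim N^{-2\beta/d}\log N .
\]
If $\alpha>1$ and $m\ge2$, one can also require $\|g\|_{\Lip}\lesssim1$.
\end{theorem}

Theorem~3.4 of \cite{LJWH} gives more, namely uniform rates for the function and its gradient. The risk bounds need only the statement above.

\section{Main results}\label{sec_main}
We use Assumption~1 of \cite{LJWH} without change.

\begin{assumption}\label{ass}
The function $f_0$ lies in $\cH^\alpha$, and there are $c_1,c_4\ge0$ and $c_2,c_3>0$ such that every $f\in\cF_n$ satisfies

(i) $\cR_\Pbb(f)-\inf_{\cH^\alpha}\cR_\Pbb\le c_1+c_2\|f-f_0\|_2^2$;

(ii) $\cR_\Pbb(f)-\cR_\Pbb(f_0)\ge c_3\|f-f_0\|_2^2$ if $\|f-f_0\|_2\ge c_4$.
\end{assumption}

\subsection{Error bounds for the excess local worst-case risk}
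Define
\[
\zeta_n=\frac{\cS\log(Kn)}{n},\qquad
B_n=c_1+c_4^2+N^{-2\beta/d}\log N+\zeta_n\log n .
\]

\begin{theorem}\label{thm_main}
Let $\ell$ be Lipschitz, let Assumption~\ref{ass} and \eqref{eq_arch} hold, and let $M_n\asymp\log n$. If $k>1$, assume also that $\alpha>1$ and $m\ge2$. Then, for every $\delta>0$,
\begin{equation}\label{eq_main}
\Ebb[\cE_{\Pbb,k}(\widehat f;\delta)]\lesssim B_n+\delta+\delta K\zeta_n^{\,1-1/p}.
\end{equation}
\end{theorem}

\begin{cor}[Theorems 4.1 and 4.3 of \cite{LJWH}]\label{cor_source}
Under the same conditions,
\[
\Ebb[\cE_{\Pbb,k}(\widehat f;\delta)]\lesssim
\begin{cases}
B_n+\delta K, & k=1,\\
B_n+\delta+\delta^{\min\{k,2\}}K^2, & k>1.
\end{cases}
\]
With the tuning
\begin{equation}\label{eq_tune}
\cS\asymp W\asymp N\asymp n^{\frac{d}{d+2\beta}},\qquad
K\asymp\max\big\{n^{\frac{s-\alpha}{d+2\beta}},\sqrt{\log n}\big\},
\end{equation}
one has $B_n\lesssim c_1+c_4^2+n^{-2\beta/(d+2\beta)}(\log n)^2$.
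\end{cor}

Indeed, $K\ge1$, and for $k>1$ Young's inequality gives
\[
\delta K\zeta_n^{1-1/p}\le\zeta_n+(\delta K)^p\le\zeta_n+\delta^pK^2.
\]
The last assertion follows by substitution. The bounds printed in \cite{LJWH} are these bounds with nonnegative terms added. Both contain $e^{-\cS\log(Kn)}\log n$, and the one for $k>1$ also contains
\[
\delta N^{-\frac{\beta-1}{d}}\sqrt{\log N}
+\delta(\cS/n)^{\frac1{2k^\star}}(Lm^L)^{\frac1{k^\star}}K
+\delta^{\min\{k,2\}}Lm^LK,\qquad k^\star=\frac{k}{k-1}.
\]
For $k>1$, \cite{LJWH} assumes that $\ell'$ is bounded and Lipschitz, which is stronger than our condition on $\ell$. Hence both theorems follow in full.

Suppose next that $c_1=c_4=0$ and that \eqref{eq_tune} holds. Then \eqref{eq_main} gives the rate $n^{-2\beta/(d+2\beta)}(\log n)^2$ whenever
\[
\delta\lesssim n^{-a/(d+2\beta)},\qquad a=\max\{2\beta,\ s-\beta+2\beta/p\}.
\]
This includes Corollaries~4.2 and~4.4 of \cite{LJWH}. In place of $a$ they require $s+\beta$ for $k=1$ and $\max\{2\beta,2s/k,s+\beta/k\}$ for $k>1$, and these exponents are at least $a$.

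\subsection{Robustness under a shifted distribution}
The bounds for the estimator in Theorem~4.5 of \cite{LJWH} follow as well.

\begin{cor}\label{cor_shift}
Under the conditions of Theorem~\ref{thm_main}, every $\Pbb'$ with $W_k(\Pbb',\Pbb)\le\delta$ satisfies
\[
\Ebb[\cR_{\Pbb'}(\widehat f)]-\inf_{\cH^\alpha}\cR_{\Pbb'}\lesssim B_n+\delta+\delta K\zeta_n^{\,1-1/p}.
\]
\end{cor}

\section{Discussion}\label{sec_dis}
The proof of Theorem~\ref{thm_main} uses only that $\cF_n$ is bounded and uniformly Lipschitz, has a small net, and contains one good approximant of $f_0$. It therefore applies to other classes with these properties. It is also unchanged if perturbations range over all of $\Rbb^{d+1}$ and networks are extended by projecting their input onto $\cX$. We have not revisited the structural expansions of the premium in \cite{LJWH}, which the error bounds turn out not to need, or the applications given there, including the truncation argument for the quadratic loss.

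\appendix

\section{Auxiliary lemmas}\label{sec_aux}
Besides calculus, Fourier inversion and Plancherel's theorem, we use three textbook facts.
\begin{itemize}
\item \emph{Linear programming duality.} For real $G_i$ and $D_i\ge0$,
\begin{equation}\label{eq_LP}
\max\Big\{\frac1n\sum_{i=1}^nw_iG_i:\ w\in[0,1]^n,\ \frac1n\sum_{i=1}^nw_iD_i\le1\Big\}
=\min_{\gamma\ge0}\Big\{\gamma+\frac1n\sum_{i=1}^n(G_i-\gamma D_i)_+\Big\}.
\end{equation}
\item \emph{Carath\'eodory's theorem.} The mean of a random vector with values in a compact set $E\subset\Rbb^D$ is a convex combination of at most $D+1$ points of $E$.
\item \emph{Hoeffding's inequality.} A sum of $J$ independent centered variables, each at most $b$ in absolute value, exceeds $1$ in absolute value with probability at most $2\exp\{-1/(2Jb^2)\}$.
\end{itemize}
The next three lemmas are proved in Appendix~\ref{sec_auxproof}.

\begin{lemma}\label{lem_max}
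Let $q\in[1,2]$ and $t>0$. For each $j$ in a finite set $\cJ$, let $\overline U_j$ be the mean of $n$ independent copies of a variable $U_j\in L^q$ with $tU_j\ge-1$. The dependence between different $j$ is arbitrary. Then
\[
\Ebb\max_{j\in\cJ}\big\{\Ebb U_j-\overline U_j-t^{q-1}\Ebb|U_j|^q\big\}\le\frac{\log|\cJ|}{nt}.
\]
\end{lemma}

Put $T=\sqrt d$, so that $|\omega^\top x|\le T$ for $x\in\cX$ and every Euclidean unit vector $\omega$. For a function $F$ of one variable, let
\[
v(F)=\sum_{j=0}^{m+1}\int_{-T}^T|F^{(j)}(t)|\,dt .
\]

\begin{lemma}[Few directions]\label{lem_ridge}
Let $f_0\in\cH^\alpha$, $R\ge3$ and $V=\max\{R^{s-\alpha},\sqrt{\log R}\}$. There are $J\lesssim R^{d-1}$ unit vectors $\omega_j$ and smooth functions $F_j$ with $\sum_jv(F_j)\lesssim V$ such that $\Phi(x)=\sum_{j=1}^JF_j(\omega_j^\top x)$ satisfies $\|\Phi-f_0\|_\infty\lesssim R^{-\alpha}$. If $\alpha>1$, then also $\|\Phi\|_{\Lip}\lesssim1$.
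\end{lemma}

\begin{lemma}[Random knots]\label{lem_knots}
Let $F$ be smooth, $R\ge1$ and $\tau>0$. There is a random function $\widetilde F(t)=\sum_ia_i\sigma_m(t-b_i)$ with $O(R+v(F)/\tau)$ terms, $|b_i|\le T+m$ and $\sum_i|a_i|\lesssim v(F)$, such that for $|t|\le T$ and $0\le j<m$,
\[
\Ebb[\widetilde F^{(j)}(t)]=F^{(j)}(t),\qquad |\widetilde F^{(j)}(t)-F^{(j)}(t)|\lesssim\tau R^{j-m}.
\]
All the bounds hold for every realization.
\end{lemma}

\section{Proof of lemmas}

\begin{proof}[Proof of Lemma~\ref{lem_premium}]
(i) For each sample, choose an admissible coupling for $\Pbb_n$ whose value is within $\eta$ of $\cR_{\Pbb_n,k}(f;\delta)$. Averaging these couplings over the sample gives an admissible coupling for $\Pbb$. Letting $\eta\downarrow0$ proves the claim.

The choice can be made measurably. Since $\delta>0$ and $\ell_f$ is Lipschitz, the supremum is approached by admissible plans that send each $Z_i$ to a finitely supported law with rational atoms and weights, and there are only countably many such plans.

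(ii) Put $u=\lambda\delta(1+K)$ and fix $f\in\cG$. For an admissible coupling $(Z,Z')$ for $\Pbb$, define the gain and the cost
\[
G=\ell_f(Z')-\ell_f(Z),\qquad D=\delta^{-k}\|Z'-Z\|_\infty^k .
\]
Then $\Ebb D\le1$ and $|G|\le uD^{1/k}$, so $\Ebb|G|^p\le u^p$. Choose the coupling so that $\Ebb G\ge\Omega_\Pbb(f)-u/n$, and let $U_{f,\gamma}=(G-\gamma D)_+$. For every $\gamma\ge0$,
\begin{equation}\label{eq_pop}
\Omega_\Pbb(f)\le u/n+\gamma+\Ebb U_{f,\gamma}.
\end{equation}

Extend the sample to independent copies $(Z_i,Z_i')$ of $(Z,Z')$, with gains $G_i$ and costs $D_i$. Moving a fraction $w_i$ of the atom at $Z_i$ to $Z_i'$ is admissible for $\Pbb_n$ if $n^{-1}\sum_iw_iD_i\le1$. Hence \eqref{eq_LP} gives
\[
\Omega_{\Pbb_n}(f)\ge\min_{\gamma\ge0}\{\gamma+\overline U_{f,\gamma}\}.
\]
A minimizer satisfies $\gamma\le\Omega_{\Pbb_n}(f)\le u$. Rounding it up to the grid $\Gamma=\{0,u/n,\dots,u\}$ raises the objective by at most $u/n$, because $\overline U_{f,\gamma}$ is nonincreasing in $\gamma$. Together with \eqref{eq_pop}, this yields
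\[
\Omega_\Pbb(f)-\Omega_{\Pbb_n}(f)\le 2u/n+\max_{\gamma\in\Gamma}\{\Ebb U_{f,\gamma}-\overline U_{f,\gamma}\}.
\]
Carry out this construction for each $f\in\cG$. Since $0\le U_{f,\gamma}\le|G|$, Lemma~\ref{lem_max} applies on $\cG\times\Gamma$ with $q=p$ and $t=h^{1/p}/u$. The required expectation is therefore at most
\[
2u/n+t^{p-1}u^p+h/t=2u/n+2uh^{1-1/p}\le4uh^{1-1/p},
\]
where the last step uses $h\ge1/n$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem_net}]
We first rescale the layers, as in \cite{JWY,LJWH}. Consider a network in the class, and let $L$ now denote its own depth. Set $\rho_0=1$ and $\rho_{j+1}=(r_j\rho_j)^m$. Replacing each $(A_j,b_j)$, $j<L$, by $(A_j/r_j,\,b_j/(r_j\rho_j))$ divides $\phi_j$ by $\rho_j$. Since $\rho_L=\prod_{j<L}r_j^{m^{L-j}}$, we may assume that
\[
g=Km^{-L}a^\top\phi_L,\qquad \|a\|_1\le1,\qquad \|(A_j,b_j)\|_\infty\le1\quad(j<L).
\]
Each layer then maps $[-1,1]^{d_j}$ into $[-1,1]^{d_{j+1}}$ and is $m$-Lipschitz there. So $g$ is $K$-Lipschitz.

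Round all entries of $a$, $A_j$ and $b_j$ toward zero to multiples of $\tau=1/(2K\cS n)$. This preserves the constraints. Rounding one layer at a time shows that $g$ changes by at most
\[
K\tau\Big\{d_L+\sum_{j<L}(d_j+1)\Big\}\le2K\cS\tau=1/n.
\]
There are at most $2^\cS$ sequences $(d_1,\dots,d_L)$ with sum at most $\cS$, and each architecture has at most $2\cS$ parameters. So there are at most $2^\cS(1+4K\cS n)^{2\cS}$ rounded networks. As $\cS\le n$ and clipping is $1$-Lipschitz, the lemma follows.
\end{proof}

\section{Proof of theorems}

\begin{proof}[Proof of Theorem~\ref{thm_app}]
Let $R=cN^{1/d}$ for a small constant $c\le1$. We may assume that $R$ exceeds any given constant, since for bounded $N$ the network $g=0$ suffices. Take $\Phi$ and $V$ from Lemma~\ref{lem_ridge}, and note that $V^2\le R^{2s-2\beta}\log R$. Apply Lemma~\ref{lem_knots} independently to each $F_j$ with $\tau=VR^{-d}$, and put
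\[
g(x)=\sum_{j=1}^J\widetilde F_j(\omega_j^\top x).
\]
This network has one hidden layer with $O(JR+V/\tau)=O(R^d)$ units, which is at most $N$ if $c$ is small. Its inner weights and biases are bounded, and its outer weights have absolute sum $O(V)$. Thus $\kappa\lesssim V$, and $g\in\cN\cN(W,L,\cS,K)$ if $C_0$ is large.

For fixed $x$, the difference $g(x)-\Phi(x)$ is a sum of $J$ independent centered terms of size $O(\tau R^{-m})$. Therefore
\begin{equation}\label{eq_var}
\Ebb\|g-\Phi\|_2^2\lesssim J\tau^2R^{-2m}\lesssim V^2R^{-2s}\le R^{-2\beta}\log R .
\end{equation}
By Markov's inequality and Lemma~\ref{lem_ridge}, the bound on $\|g-f_0\|_2^2$ holds with probability at least $2/3$.

Now let $\alpha>1$ and $m\ge2$, so that $\beta>1$. A partial derivative of $g-\Phi$ at $x$ is a sum of $J$ independent centered terms of size $O(\tau R^{1-m})$. By Hoeffding's inequality and the computation in \eqref{eq_var}, it exceeds $1$ in absolute value with probability at most $2\exp(-c'R^{2\beta-2}/\log R)$, for a constant $c'>0$. A grid of mesh $1/V$ in $\cX$ has $O(R^{sd})$ points. So for large $R$, with probability at least $2/3$, all these derivatives lie in $[-1,1]$ at all grid points. Since $m\ge2$, both $\nabla g$ and $\nabla\Phi=\Ebb[\nabla g]$ are $O(V)$-Lipschitz on $\cX$. On this event, then, $\|g-\Phi\|_{\Lip}\lesssim1$, and hence $\|g\|_{\Lip}\lesssim1$. Any realization in both events has the required properties.
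\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_main}]
By \eqref{eq_basic}, the excess risk is at most $2\lambda\max\{M_n,1\}\lesssim\log n$. This proves \eqref{eq_main} if $\cS>n$. It also does so if $M_n<1$, since $n$ is then bounded. Assume from now on that $\cS\le n$ and $M_n\ge1$.

\emph{Approximation error.}
Let $g\in\cF_n$ be the clipped version of the network in Theorem~\ref{thm_app}. Clipping increases neither its Lipschitz constant nor its distance to $f_0$. Put
\[
\cA=c_1+c_2\|g-f_0\|_2^2+\lambda\delta(1+\|g\|_{\Lip}).
\]
We have $\|g\|_{\Lip}\le K$ if $k=1$, and $\|g\|_{\Lip}\lesssim1$ if $k>1$. In both cases $\cA$ is at most a constant times the right side of \eqref{eq_main}. By \eqref{eq_basic} and Assumption~\ref{ass}(i),
\[
\cR^\star:=\inf_{f\in\cF_n}\cR_{\Pbb,k}(f;\delta)\le\cR_{\Pbb,k}(g;\delta)\le\inf_{\cH^\alpha}\cR_\Pbb+\cA .
\]
For $f\in\cF_n$, let $\Delta(f)=\cR_{\Pbb,k}(f;\delta)-\cR^\star\ge0$. The robust risk dominates the natural risk, so the last display bounds both $\cE_{\Pbb,k}(f;\delta)$ and $\cR_\Pbb(f)-\cR_\Pbb(f_0)$ by $\Delta(f)+\cA$. With Assumption~\ref{ass}(ii), we obtain
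\begin{equation}\label{eq_det}
\cE_{\Pbb,k}(f;\delta)\le\Delta(f)+\cA,\qquad
c_3\|f-f_0\|_2^2\le c_3c_4^2+\Delta(f)+\cA .
\end{equation}

\emph{Stochastic error.}
Take $\cG$ from Lemma~\ref{lem_net}, and let $\widetilde f\in\cG$ be within $1/n$ of $\widehat f$. For each fixed $f\in\cF_n$, \eqref{eq_basic}, the minimality of $\widehat f$ and Lemma~\ref{lem_premium}(i) give
\[
\Ebb[\cR_{\Pbb_n,k}(\widetilde f;\delta)]\le\Ebb[\cR_{\Pbb_n,k}(f;\delta)]+\lambda/n\le\cR_{\Pbb,k}(f;\delta)+\lambda/n .
\]
Taking the infimum over $f$ yields
\begin{equation}\label{eq_split}
\Ebb[\Delta(\widetilde f)]\le\frac\lambda n
+\Ebb[\cR_\Pbb(\widetilde f)-\cR_{\Pbb_n}(\widetilde f)]
+\Ebb[\Omega_\Pbb(\widetilde f)-\Omega_{\Pbb_n}(\widetilde f)].
\end{equation}
The last term is $O(\delta K\zeta_n^{1-1/p})$ from above, by Lemma~\ref{lem_premium}(ii).

For the middle term, let $U_f=\ell_f(Z)-\ell_{f_0}(Z)$ for $f\in\cG$. Then $|U_f|\le2\lambda M_n$ and $\Ebb U_f^2\le\lambda^2\|f-f_0\|_2^2$. Apply Lemma~\ref{lem_max} with $q=2$ and $t=\min\{1/(2\lambda M_n),\,c_3/(2\lambda^2)\}$. Since $\cR_\Pbb(f_0)-\cR_{\Pbb_n}(f_0)$ has mean zero, the lemma and \eqref{eq_det} give
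\begin{align*}
\Ebb[\cR_\Pbb(\widetilde f)-\cR_{\Pbb_n}(\widetilde f)]
&\le\frac{c_3}{2}\,\Ebb\|\widetilde f-f_0\|_2^2+\frac{\log|\cG|}{nt}\\
&\le\frac12\big\{c_3c_4^2+\Ebb[\Delta(\widetilde f)]+\cA\big\}+O(\zeta_n\log n).
\end{align*}
Insert this in \eqref{eq_split} and move $\frac12\Ebb[\Delta(\widetilde f)]$ to the left:
\[
\Ebb[\Delta(\widetilde f)]\lesssim c_4^2+\cA+\zeta_n\log n+\delta K\zeta_n^{1-1/p}.
\]
Finally, $\cE_{\Pbb,k}(\widehat f;\delta)\le\Delta(\widetilde f)+\cA+\lambda/n$ by \eqref{eq_basic} and \eqref{eq_det}, and \eqref{eq_main} follows.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor_shift}]
We have $\cR_{\Pbb'}(\widehat f)\le\cR_{\Pbb,k}(\widehat f;\delta)$. Every law in the ball is within $2\delta$ of $\Pbb'$ in $W_1$. By Jensen's inequality, every $f\in\cH^\alpha$ therefore satisfies $\cR_{\Pbb,k}(f;\delta)\le\cR_{\Pbb'}(f)+O(\delta+\delta^{\min\{\alpha,1\}})$. Hence
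\[
\cR_{\Pbb'}(\widehat f)-\inf_{\cH^\alpha}\cR_{\Pbb'}\le\cE_{\Pbb,k}(\widehat f;\delta)+O(\delta+\delta^{\min\{\alpha,1\}}).
\]
This settles the case $\alpha\ge1$. If $\alpha<1$, then $k=1$. Young's inequality, \eqref{eq_arch} and $s-\alpha\ge2(1-\alpha)$ then give $\delta^\alpha\le\delta K+K^{-\alpha/(1-\alpha)}\le\delta K+N^{-2\alpha/d}$, which is enough.
\end{proof}

\section{Proof of auxiliary lemmas}\label{sec_auxproof}

\begin{proof}[Proof of Lemma~\ref{lem_max}]
For $x\ge-1$ we have $e^{-x}\le1-x+|x|^q$. For $|x|\le1$ this follows from $e^{-x}\le1-x+x^2$, and for $x>1$ the right side is at least $1$. Thus $\Ebb e^{-tU_j}\le\exp(-t\Ebb U_j+t^q\Ebb|U_j|^q)$. By independence, the quantity $\xi_j$ in braces satisfies $\Ebb e^{nt\xi_j}\le1$. Jensen's inequality gives $\exp(nt\,\Ebb\max_j\xi_j)\le\sum_j\Ebb e^{nt\xi_j}\le|\cJ|$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem_ridge}]
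In this proof $|\cdot|$ is the Euclidean norm, and $\widehat f(\xi)=\int f(y)e^{-i\xi^\top y}dy$ is the Fourier transform.

\emph{Smoothing.}
Let $f$ be the product of $f_0$ and a fixed smooth function that equals $1$ on $\cX$ and vanishes outside $[-1,2]^d$. Fix a smooth even function $\eta$ that equals $1$ near $0$ and vanishes outside $[-1,1]$. Define $\psi_\rho$ by $\widehat\psi_\rho(\xi)=\eta(|\xi|/\rho)$. Then $\psi_\rho(y)=\rho^d\psi_1(\rho y)$ is a Schwartz function of integral $1$ whose other moments vanish.

The Taylor remainder of order $r$ of $f(x-y)$ about $x$ is $O(|y|^\alpha)$. As a function of $x$, it vanishes outside two translates of $[-1,2]^d$. Integrating it against $\psi_\rho(y)$ gives, for all $\rho\ge1$,
\begin{equation}\label{eq_smooth}
\|f*\psi_\rho-f\|_{L^\infty(\Rbb^d)}+\|f*\psi_\rho-f\|_{L^2(\Rbb^d)}\lesssim\rho^{-\alpha}.
\end{equation}
By Plancherel's theorem, $\int_{|\xi|\ge\rho}|\widehat f|^2\lesssim\rho^{-2\alpha}$. Summing over the unit ball and dyadic shells, we get
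\begin{equation}\label{eq_sob}
\int_{|\xi|\le R}(1+|\xi|)^{2s}|\widehat f(\xi)|^2d\xi\lesssim\sum_{0\le j\le\log_2R}4^{j(s-\alpha)}\lesssim V^2 .
\end{equation}

\emph{Ridge profiles.}
Let $\omega$ be uniform on the unit sphere. In polar coordinates, $\psi_R(z)=\Ebb_\omega[\varphi(\omega^\top z)]$ for the real function
\[
\varphi(t)=C_d\int_{-R}^R\eta(\rho/R)\,|\rho|^{d-1}e^{i\rho t}\,d\rho ,
\]
where $C_d$ depends only on $d$. Define
\[
F_\omega(t)=\int f(y)\varphi(t-\omega^\top y)\,dy
=C_d\int_{-R}^R\eta(\rho/R)\,|\rho|^{d-1}\widehat f(\rho\omega)e^{i\rho t}\,d\rho .
\]
The Cauchy--Schwarz inequality and Plancherel's theorem in $t$ give
\begin{equation}\label{eq_profile}
\{\Ebb_\omega v(F_\omega)\}^2
\lesssim\Ebb_\omega\int_{-R}^R(1+|\rho|)^{2m+2}|\rho|^{2d-2}|\widehat f(\rho\omega)|^2d\rho\lesssim V^2 .
\end{equation}
The last step is \eqref{eq_sob} in polar coordinates, because $(2m+2)+(d-1)=2s$.

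\emph{Choice of directions.}
Let $q=\lceil2e^2TR\rceil$. On the sphere, the polynomials of degree less than $q$ are spanned by at most $2q^{d-1}$ monomials, since the square of the last coordinate can be eliminated. Apply Carath\'eodory's theorem to the vector formed by these monomials and the continuous function $\omega\mapsto v(F_\omega)$. We obtain $J\le2q^{d-1}+2$ directions $\omega_j$ and convex weights $w_j$ that reproduce the means of all these functions. Put $F_j=w_jF_{\omega_j}$. Then $\sum_jv(F_j)\lesssim V$ by \eqref{eq_profile}, and
\[
\Phi=f*\widetilde\psi,\qquad\text{where}\quad\widetilde\psi(z)=\sum_jw_j\varphi(\omega_j^\top z).
\]

We have $|\varphi^{(q)}|\lesssim R^{d+q}$, with a constant independent of $q$. So on $[-2T,2T]$, the function $\varphi$ differs from its Taylor polynomial of degree $q-1$ by at most a constant times
\[
R^d(2TR)^q/q!\le R^de^{-q}\lesssim R^{-\alpha}.
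\]
The weights $w_j$ average this polynomial in $\omega^\top z$ exactly. Hence $|\widetilde\psi(z)-\psi_R(z)|\lesssim R^{-\alpha}$ for $|z|\le2T$. This range contains all differences $x-y$ with $x\in\cX$ and $y\in[-1,2]^d$. Thus $\Phi=f*\psi_R+O(R^{-\alpha})=f_0+O(R^{-\alpha})$ on $\cX$, by \eqref{eq_smooth}. If $\alpha>1$, then likewise $\nabla\Phi=(\nabla f)*\psi_R+O(R^{-\alpha})=O(1)$ on $\cX$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem_knots}]
Put $\phi=F^{(m+1)}/m!$. Taylor's formula at $-T$ reads
\[
F(t)=P(t)+\int_{-T}^T\sigma_m(t-b)\phi(b)\,db,\qquad |t|\le T.
\]
The polynomial $P$ has degree at most $m$. Its coefficients are $O(v(F))$, since $|F^{(j)}(-T)|\le v(F)$ for $j\le m$. On $[-T,T]$, the functions $\sigma_m(t+T+i)=(t+T+i)^m$, $0\le i\le m$, form a basis of such polynomials. So $P$ is a sum of $m+1$ units with total weight $O(v(F))$.

Cut $[-T,T]$ into $O(R+v(F)/\tau)$ intervals $I$, each of length at most $1/R$ and mass $\mu_I=\int_I|\phi|\le\tau$. Discard those of mass zero. In each $I$ take equally spaced nodes $b_{I,0},\dots,b_{I,m}$, including the endpoints. Their Lagrange polynomials $\Lambda_{I,i}$ are bounded on $I$ by a constant depending only on $m$. Consider the interpolation error
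\[
e_I(t,b)=\sigma_m(t-b)-\sum_{i=0}^m\Lambda_{I,i}(b)\,\sigma_m(t-b_{I,i}),\qquad b\in I .
\]
Let $0\le j<m$. If $t$ is not interior to $I$, then $b\mapsto\sigma_m^{(j)}(t-b)$ is a polynomial of degree at most $m$ on $I$, so $\partial_t^je_I(t,b)=0$. If $t$ is interior to $I$, every argument of $\sigma_m$ above lies in $[-1/R,1/R]$, so $|\partial_t^je_I(t,b)|\lesssim R^{j-m}$.

Draw $B_I\in I$ with density $|\phi|/\mu_I$, and set
\[
\widetilde F(t)=F(t)+\sum_I\Big\{\mu_I\sign(\phi(B_I))\,e_I(t,B_I)-\int_Ie_I(t,b)\phi(b)\,db\Big\}.
\]
The integrals of $\sigma_m(t-b)\phi(b)$ cancel against Taylor's formula. What remains is $P$ together with $m+2$ units for each $I$, with knots $B_I,b_{I,0},\dots,b_{I,m}$ and total weight $O(\mu_I)$. So $\widetilde F$ has the stated form. The $j$-th derivative of each term in braces is centered and is $O(\tau R^{j-m})$. At any given $t$, at most one of these derivatives is nonzero, which proves the lemma.
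\end{proof}

\end{document}
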